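\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title[Sharp reverse R\'enyi EPIs of all orders]{Sharp reverse R\'enyi entropy power inequalities of all orders for i.i.d. log-concave random variables on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the maximum of $h_p(X+Y)-h_p(X)$ over i.i.d. real-valued log-concave random variables $X,Y$ for every order $0<p\le\infty$. Up to affine maps, the unique maximizer is uniform for $p<p_0$, truncated exponential for $p_0<p<1$, and exponential for $1\le p<\infty$, where $0.771<p_0<0.7721$. At $p_0$ the first two coexist. In dimension one, this confirms the uniform and exponential phases predicted by Fu and Li, and disproves the predicted direct transition between them. The proof rests on an integral identity for powers of a self-convolution, combined with decreasing rearrangement.
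\end{abstract}

\maketitle

\section{Introduction}

For a random vector $X$ in $\R^d$ with density $f$, the \textit{R\'enyi entropy} of order $p\in(0,1)\cup(1,\infty)$ is
$$
h_p(X)=\frac1{1-p}\log\int_{\R^d}f(x)^p\,dx.
$$
The limiting cases are the differential entropy $h(X)=h_1(X)=-\int f\log f$ and the min-entropy $h_\infty(X)=-\log\|f\|_\infty$. Let $Y$ be an independent copy of $X$. The \textit{entropy increment}
$$
\Delta_p(X)=h_p(X+Y)-h_p(X)
$$
is unchanged by invertible affine maps. The \textit{entropy power inequality} (EPI) of Shannon \cite{Sha48} and Stam \cite{Sta59} gives $\Delta_1(X)\ge\frac d2\log2$, with equality for Gaussians.

An upper bound requires some convexity. We call $X$ \textit{log-concave} if it has a density $e^{-V}$ with $V:\R^d\to\R\cup\{\infty\}$ convex. For this class, Bobkov and Madiman \cite{BM12} reversed the EPI up to a constant factor, once the summands are put in suitable positions. For i.i.d. summands, the argument of Cover and Zhang \cite{CZ94} gives $\Delta_1(X)\le d\log 2$. According to a folklore conjecture, the largest value of $\Delta_1$ is attained when the coordinates are independent exponentials. Huang, Slomka, Tkocz, and Vritsiou \cite{HSTV22} related this question to Hadwiger's covering problem. Fu and Li \cite{FL25} put forward the following picture for all orders.

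\begin{conj}[\cite{FL25}, Section 1]\label{conj}
There is a threshold in $(0,1)$ such that, among log-concave random vectors, $\Delta_p$ is largest for the uniform distribution on the cube when $p$ is below the threshold, and for the product of exponential distributions when $p$ is above it.
\end{conj}

The order $p=2$ is settled in every dimension by Melbourne and Tkocz \cite{MT21} (see also \cite{Li18} and \cite[Proposition 3.1]{FL25}). In dimension one, Fu and Li \cite{FL25} settled $p=\infty$ by means of decreasing rearrangement, and Ky and Dang \cite{KD26} recently settled $p=1$, together with a stability estimate. Improved, but not sharp, bounds for $p=1,\infty$ in all dimensions are given in \cite{FL26}.

We solve the one-dimensional problem for all orders. For $0\le t<\infty$, let $E_t$ have density proportional to $e^{-tx}$ on $[0,1]$, and let $E_\infty$ be a standard exponential random variable. Thus $E_0$ is uniform. For $0<t<\infty$ we call $E_t$ a \textit{truncated exponential}. Put
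$$
p_*=\frac{\sqrt{73}-7}{2}=0.77200187\ldots
$$

\begin{thm}\label{thm:main}
Let $X$ and $Y$ be i.i.d. real-valued log-concave random variables.
\begin{enumerate}
\item For $1\le p\le\infty$, we have
\begin{equation}\label{eq:main-large}
h_p(X+Y)\le h_p(X)+\frac1{p-1}\log\frac{p^p}{\Gamma(p+1)},
\end{equation}
where the last term is Euler's constant $\gamma$ for $p=1$, and is $1$ for $p=\infty$. For $p<\infty$, equality holds exactly for affine images of $E_\infty$.
\item For $0<p<1$, we have
\begin{equation}\label{eq:main-small}
h_p(X+Y)\le h_p(X)+\max_{0\le t<\infty}\Delta_p(E_t).
\end{equation}
There are a constant $p_0\in(0.771,p_*)$ and numbers $t_p\in(0,\infty)$, $p_0\le p<1$, such that equality holds exactly for affine images of
$$
E_0\ \text{ if } p<p_0,\qquad E_0\text{ or }E_{t_p}\ \text{ if } p=p_0,\qquad E_{t_p}\ \text{ if } p_0<p<1.
$$
In particular, the sharp bound for $0<p\le p_0$ is $\Delta_p(X)\le\frac1{1-p}\log\frac2{1+p}$.
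\end{enumerate}
\end{thm}

So both phases of Conjecture \ref{conj} occur on the line, but a third phase separates them. The maximizer jumps at $p_0$, and the exponential distribution is not a maximizer for any $p<1$. By taking products, Conjecture \ref{conj} fails in every dimension. For $d\ge2$ its uniform part fails too, at small orders (Remark \ref{rmk:vectors}). We do not determine the maximizers for $d\ge2$, and the folklore conjecture remains open there.

\begin{rmk}
Theorem \ref{thm:main} gives sharp reversals of Young's convolution inequality and of its converse. Every integrable log-concave function $f$ on $\R$ satisfies
\begin{align*}
\|f*f\|_p&\ge\frac{\Gamma(p+1)^{1/p}}{p}\,\|f\|_1\|f\|_p, && 1\le p<\infty,\\
\|f*f\|_p&\le\Big(\frac2{1+p}\Big)^{1/p}\|f\|_1\|f\|_p, && 0<p\le p_0.
\end{align*}
\end{rmk}

The closest earlier work is \cite{KD26}. Its proof for $p=1$ conditions on $\min(X,Y)$, bounds a self-convolution from below by Jensen's inequality, and then glues the two monotone branches of the density. Our Lemma \ref{lem:identity} is a R\'enyi counterpart of that conditioning, and we use the same Jensen bound in Lemma \ref{lem:endpoint}. We then condition on the observation with the \textit{smaller density}, and compare $f$ with an exponential function on each superlevel set. The resulting bound depends only on the decreasing rearrangement of $f$, and it is exact for every $E_t$. This exactness is what allows us to treat the orders below $1$.

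For the companion increment $h_p(X-Y)-h_p(X)$, the sharp bound is known in every dimension when $p\ge1$. This is due to Melbourne and Tkocz \cite{MT21} for $p\ge2$, and to Han, Zhan, Zhou, and Zhu in general; see \cite[Section 1.4]{FL26} for an account and an extension.

\section{Rearrangement and exponential comparison}

This section associates an exponential function with each superlevel set of a log-concave density. Throughout the paper, we write
$$
q=1-p,\qquad \xi(t)=\frac{e^t-1}{t},\qquad \sigma(a)=\frac{\sinh a}{a},\qquad \cL(a)=\frac{\sigma'(a)}{\sigma(a)}=\coth a-\frac1a,
$$
with values at $0$ given by continuity. The function $\xi$ is increasing and log-convex, and $\xi(2a)=e^a\sigma(a)$. The Langevin function $\cL$ is increasing and concave on $[0,\infty)$, and $0\le\cL(a)\le a/3$ there.

\subsection{Decreasing rearrangement}
Let $f$ be a log-concave density on $\R$. Its \textit{decreasing rearrangement} $f^\downarrow$ is the non-increasing right-continuous function on $[0,\infty)$ whose superlevel sets have the same lengths as those of $f$. It is again log-concave \cite[Proposition 2.2]{FL25}. For $0<v<1$, define $\ell(v)$ and $I(v)$ by
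$$
\int_0^{\ell(v)}f^\downarrow(x)\,dx=v,\qquad I(v)=f^\downarrow(\ell(v)).
$$
Then $\ell'=1/I$ and $I'=(\log f^\downarrow)'\circ\ell$ almost everywhere. Hence $I$ is positive, non-increasing and concave (compare \cite{Bob96}). Also $\int_0^{\ell(v)}(f^\downarrow)^r=\int_0^vI^{r-1}$ for $r\ge0$.

For $r\ge0$, $r\ne1$, set
$$
m_r(t)=\int_0^1\big(1+(e^t-1)u\big)^{r-1}du=\frac{\xi(rt)}{\xi(t)}.
$$
On $[0,\infty)$ this function has non-vanishing derivative. It decreases from $1$ to $0$ if $r<1$, and increases from $1$ to $\infty$ if $r>1$. We may therefore define a locally Lipschitz function $\tau_r:(0,1)\to[0,\infty)$ by
\begin{equation}\label{eq:tau}
\int_0^vI(u)^{r-1}du=vI(v)^{r-1}m_r(\tau_r(v)).
\end{equation}
For $r=0$, this reads $\xi(\tau_0(v))=v/(I(v)\ell(v))$. For the standard exponential density, $I(v)=1-v$ and $\tau_r(v)=-\log(1-v)$ for every $r$.

\begin{lem}\label{lem:growth}
The function $(1-e^{-\tau_r(v)})/v$ is non-decreasing. In particular, $\tau_r$ is non-decreasing and $v\tau_r'(v)\ge e^{\tau_r(v)}-1$ almost everywhere.
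\end{lem}

\begin{proof}
Call this function $\alpha(v)$. Fix $v$, and let $L(u)=c(1-\alpha(v)u)$, with $c$ chosen so that $L(v)=I(v)$. Equation \eqref{eq:tau} says that $L$ and $I$ have the same power mean of order $r-1$ on $(0,v)$. So the concave function $I-L$ vanishes at some point of $(0,v)$, as well as at $v$. It is therefore non-positive and non-increasing on $[v,1)$. It follows that $I/L$ is non-increasing on $[v,1)$.

Let $v<v'<1$ and $\lambda=I(v')/L(v')\le1$. Then $\lambda L\le I$ on $[v,v']$, so the power mean of $\lambda L$ on $(0,v')$ is at most that of $I$. Among the lines $c(1-\alpha u)$ through $(v',I(v'))$, this power mean strictly increases with $\alpha$. Thus $\alpha(v')\ge\alpha(v)$.
\end{proof}

\subsection{Majorization by an exponential}
The next lemma is a single crossing argument of a standard kind; see \cite{MT21} for similar ones.

\begin{lem}\label{lem:major}
Let $g\ge1$ be log-concave on $[0,\ell]$. Choose $c\ge0$ so that $g_0(x)=e^{cx}$ has the same integral as $g$ over $[0,\ell]$.
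\begin{enumerate}
\item For $0\le y\le\ell$, we have $\int_0^yg\ge\int_0^yg_0$.
\item For every differentiable convex $\varphi$ on $(0,\infty)$, we have $\int_0^\ell\varphi(g)\le\int_0^\ell\varphi(g_0)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $g^\uparrow(x)=g^\downarrow(\ell-x)$ for $0<x<\ell$. The function $\log g^\uparrow(x)-cx$ is concave, with a non-negative limit at $0$. Since the integrals agree, there is $x_0\in(0,\ell)$ such that $g^\uparrow\ge g_0$ on $(0,x_0)$ and $g^\uparrow\le g_0$ on $(x_0,\ell)$. Hence $\int_0^yg\ge\int_0^yg^\uparrow\ge\int_0^yg_0$. As $g^\uparrow$ is non-decreasing, we also have
$$
\varphi(g_0)-\varphi(g^\uparrow)\ge\varphi'(g^\uparrow)(g_0-g^\uparrow)\ge\varphi'(g^\uparrow(x_0))(g_0-g^\uparrow).
$$
Integration gives (2).
\end{proof}

Apply (2) to $g=f^\downarrow/I(v)$ on $[0,\ell(v)]$, for which $c\ell(v)=\tau_0(v)$, and to $\varphi(s)=s^p/(p-1)$. We obtain
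\begin{equation}\label{eq:order}
\tau_p(v)\le\tau_0(v)\qquad\text{for all } p>0,\ p\ne1.
\end{equation}

\section{Main Results}

Unless stated otherwise, $p\in(0,1)\cup(1,\infty)$ is fixed and is omitted from the notation. We call a density \textit{log-affine} if its logarithm is affine on its supporting interval. These are the densities of the affine images of $E_t$, $0\le t\le\infty$.

\begin{thm}\label{thm:reduction}
Let $X$ be a real-valued log-concave random variable and $p\in(0,1)\cup(1,\infty)$. Then
$$
\Delta_p(X)\le\max_{0\le t\le\infty}\Delta_p(E_t).
$$
The inequality is strict unless the density of $X$ is log-affine.
\end{thm}

\subsection{A bound by the decreasing rearrangement}
Let $\chi(s)=(1+s)\log(1+s)/s$, with $\chi(0)=1$. This function is strictly increasing on $[0,\infty)$. Define
\begin{equation}\label{eq:N}
\begin{aligned}
\Phi(t)&=2p\int_0^1\big[u\,\chi((e^t-1)u)\big]^{p-1}du,\\
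N(v)&=\int_0^vu^pI(u)^{p-1}\Phi(\tau_0(u))\,du.
\end{aligned}
\end{equation}
Note that $\Phi$ is decreasing for $p<1$ and increasing for $p>1$.

\begin{prop}\label{prop:bound}
Let $f$ be a log-concave density on $\R$. Then $\int(f*f)^p\le N(1)$ for $p<1$, and $\int(f*f)^p\ge N(1)$ for $p>1$. Equality holds if and only if $f$ is log-affine.
\end{prop}

The proof uses two lemmas. For $x,y\in\R$, let
$$
G(x,y)=\Big|\int_x^yf(z)f(x+y-z)\,dz\Big|.
$$
This is the part of $(f*f)(x+y)$ contributed by the points between $x$ and $y$.

\begin{lem}\label{lem:identity}
For every integrable log-concave $f$ and every $p>0$,
$$
\int_\R(f*f)^p=p\iint_{\{f(x)f(y)>0\}}f(x)f(y)\,G(x,y)^{p-1}\,dx\,dy.
$$
\end{lem}

\begin{proof}
Write $x=s/2-r$ and $y=s/2+r$, so that $dx\,dy=ds\,dr$. For fixed $s$, the function $G$ is even in $r$. It increases from $0$ to $(f*f)(s)$ on $[0,\infty)$, with derivative $2f(x)f(y)$. Hence $(f*f)(s)^p=p\int_\R f(x)f(y)G^{p-1}\,dr$. Now integrate in $s$.
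\end{proof}

\begin{lem}\label{lem:endpoint}
Let $g$, $g_0$ and $c$ be as in Lemma \ref{lem:major}. For $0<y\le\ell$, put $u=\int_0^yg$. Then
$$
\int_0^yg(z)g(y-z)\,dz\ge u\,\chi(cu).
$$
Equality holds for almost every $y$ if and only if $g=g_0$ almost everywhere.
\end{lem}

\begin{proof}
Define $t\ge0$ by $y\xi(t)=u$. Lemma \ref{lem:major}(2), applied on $[0,y]$ with $\varphi=-\log$, gives $\int_0^y\log g\ge ty/2$. By Jensen's inequality,
$$
\int_0^yg(z)g(y-z)\,dz\ge y\exp\Big(\frac2y\int_0^y\log g\Big)\ge ye^t=u\,\chi(e^t-1).
$$
Next, define $y_0$ by $\int_0^{y_0}g_0=u$. Then $y_0\xi(cy_0)=u$ and $e^{cy_0}-1=cu$. Lemma \ref{lem:major}(1) gives $y\le y_0$, so $t\ge cy_0$, and the inequality follows. Equality forces $y=y_0$. If this holds for almost every $y$, then $g=g_0$. The converse is a direct calculation.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bound}]
Take $f$ upper semicontinuous, and let $x_0$ be its leftmost maximum point. For $x$ in the interior of the support, let
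$$
J_x=\{y:f(y)>f(x)\}\ \text{ if }f(x)<f(x_0),\qquad J_x=(x_0,x)\ \text{ if }f(x)=f(x_0).
$$
The function $f$ is strictly monotone on each side of the set where it is maximal, as long as it is positive. So $J_x$ is an interval with endpoint $x$. Moreover, for almost every pair $(x,y)$ in the support, exactly one of $y\in J_x$ and $x\in J_y$ holds. Put $v(x)=\int_{J_x}f$. If $X$ has density $f$, then $v(X)$ is uniform on $(0,1)$. For almost every $x$, we have $|J_x|=\ell(v(x))$ and $f(x)=I(v(x))$.

Fix such an $x$, and write $v=v(x)$. Identify $J_x$ with $[0,\ell(v)]$ so that $x$ corresponds to $0$, and apply Lemma \ref{lem:endpoint} to $g=f/I(v)$. Here $c\ell(v)=\tau_0(v)$. If $y\in J_x$ and the mass of $f$ between $x$ and $y$ is $uv$, we obtain
\begin{equation}\label{eq:G0}
G(x,y)\ge G_0(x,y):=vI(v)\,u\,\chi\big((e^{\tau_0(v)}-1)u\big).
\end{equation}
Extend $G_0$ symmetrically to the pairs with $x\in J_y$. Since $f(y)\,|dy|=v\,du$, we have
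$$
p\,\E\,G_0(X,Y)^{p-1}=2p\int f(x)\int_{J_x}f(y)\,G_0(x,y)^{p-1}\,dy\,dx=N(1).
$$
On the other hand, $\int(f*f)^p=p\,\E\,G(X,Y)^{p-1}$ by Lemma \ref{lem:identity}, and this quantity is finite. This proves both inequalities. Equality means that $G=G_0$ almost everywhere. By Lemma \ref{lem:endpoint}, this happens exactly when $\log f$ is affine on $J_x$ for almost every $x$. These nested intervals exhaust the interior of the support.
\end{proof}

\subsection{Comparison with truncated exponentials}
Let $f_t(x)=e^{-x}\mathbf 1_{[0,t]}(x)$, and define
$$
A(t)=\int(f_t*f_t)^p,\qquad B(t)=(1-e^{-t})^p\,\frac{1-e^{-pt}}p,\qquad C(t)=(1-e^{-t})^{2p}\,t^q.
$$
Then $\Delta_p(E_t)=\frac1q\log R(t)$, where
\begin{equation}\label{eq:R}
R(t)=\frac{A(t)}{B(t)}=\frac{2\int_0^1(1-s)^p\cosh(pts)\,ds}{\sigma(pt/2)\,\sigma(t/2)^p}.
\end{equation}
The function $R$ is even and real analytic, with $R(0)=2/(1+p)$ and $R(\infty)=\Gamma(p+1)/p^p$. For $p<1$, write $R^*=\max_{[0,\infty]}R$.

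For $K\in\{A,B,C\}$, put $K_1(t)=e^{2pt}K'(t)$. Lemma \ref{lem:identity} applied to $f_t$, and direct differentiation of $B$ and $C$, give
\begin{equation}\label{eq:first}
\begin{aligned}
A_1(t)&=2p\int_0^ts^{p-1}e^{ps}\,ds=(e^t-1)^p\,\Phi(t),\\
B_1(t)&=(e^t-1)^p\,(1+pm_p(t)),\\
C_1(t)&=(e^t-1)^p\,\xi(t)^{-q}\,(2p+q\xi(t)).
\end{aligned}
\end{equation}
Let $R_1=A_1/B_1=\Phi/(1+pm_p)$. Then $R_1(0)=R(0)$ and
\begin{equation}\label{eq:Rprime}
R'=(R_1-R)\,\frac{B'}B=(R_1-R)\,\frac{p+1/m_p}{e^t-1}.
\end{equation}
The next two propositions concern only these explicit functions. They are proved in Section \ref{sec:trunc}.

\begin{prop}\label{prop:shape}
The function $R$ has the following properties.
\begin{enumerate}
\item If $p>1$, then $R$ is strictly decreasing on $[0,\infty]$.
\item If $p_*\le p<1$, there is $t_p\in(0,\infty)$ such that $R$ is strictly increasing on $[0,t_p]$ and strictly decreasing on $[t_p,\infty]$.
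\item If $p\le0.771$, then $R_1(t)<R(0)$ and $R(t)<R(0)$ for all $t>0$.
\item There are $p_0\in(0.771,p_*)$ and $t_p\in(0,\infty)$ such that the set of maximum points of $R$ in $[0,\infty]$ is $\{0\}$ for $p<p_0$, is $\{0,t_p\}$ for $p=p_0$, and is $\{t_p\}$ for $p_0<p<1$.
\end{enumerate}
\end{prop}

For $0.771<p<p_*$, the function $R$ starts by decreasing and may rise afterwards. In this range we need to know that the initial decrease and the later rise are both slow.

\begin{prop}\label{prop:window}
Let $0.771<p<p_*$ and $\eps=1/1000$. Suppose that $R_1>R^*$ somewhere, and let $T=\sup\{t:R_1(t)>R^*\}$. Then $T\le5$. On $(0,T]$, the function $(B-\eps C)/A$ is non-increasing and the function $(B_1+\eps C_1)/A_1$ is non-decreasing.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
Let $f$ be the density of $X$, and set
$$
P(v)=v^p\int_0^vI(u)^{p-1}du.
$$
Then $P(1)=\int f^p$. By Proposition \ref{prop:bound}, including its equality case, it suffices to prove
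\begin{equation}\label{eq:goal}
N(1)\ge R(\infty)P(1)\ \text{ for }p>1,\qquad N(1)\le R^*P(1)\ \text{ for }p<1.
\end{equation}
By \eqref{eq:tau},
$$
P'=v^pI^{p-1}\big(1+pm_p(\tau_p)\big)=\frac Pv\Big(p+\frac1{m_p(\tau_p)}\Big).
$$
We compare this with $N'=v^pI^{p-1}\Phi(\tau_0)$, using \eqref{eq:order} and the monotonicity of $\Phi$ and $m_p$. This gives
\begin{equation}\label{eq:rates}
\begin{aligned}
N'&\ge R_1(\tau_p)P'&&\text{for }p>1,\\
N'&\le\min\{R_1(\tau_p),R_1(\tau_0)\}P'&&\text{for }p<1.
\end{aligned}
\end{equation}
Write $\tau=\tau_p$. By \eqref{eq:Rprime}, almost everywhere on $\{\tau>0\}$ we have
\begin{equation}\label{eq:bellman}
\big(R(\tau)P\big)'=R_1(\tau)P'+\big(R_1(\tau)-R(\tau)\big)\Big(\frac{v\tau'}{e^\tau-1}-1\Big)P'.
\end{equation}
By Lemma \ref{lem:growth}, the last term is zero or has the sign of $R'(\tau)$. Almost everywhere on $\{\tau=0\}$, the identity holds without that term.

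\textit{Case 1}: $p>1$. Here $R'\le0$, so $(R(\tau)P)'\le N'$. Integration gives $N\ge R(\tau)P\ge R(\infty)P$.

\textit{Case 2}: $p_*\le p<1$. Since $\tau$ is non-decreasing, $\{\tau\le t_p\}$ is an initial interval of $(0,1)$, possibly empty. On it, $N'\le(R(\tau)P)'$, and hence $N\le R^*P$. For $t>t_p$, we have $R_1(t)\le R(t)\le R^*$. Thus $N'\le R^*P'$ on the rest of $(0,1)$.

\textit{Case 3}: $p\le0.771$. Here $R_1\le R^*$, and \eqref{eq:goal} follows from \eqref{eq:rates}.

\textit{Case 4}: $0.771<p<p_*$. If $R_1\le R^*$, we conclude as in Case 3. Otherwise, let $T$ be as in Proposition \ref{prop:window}. On $\{\tau_0>T\}$ we have $N'\le R^*P'$. It remains to prove $N\le R^*P$ on the initial interval $\{\tau_0\le T\}$. From now on we write $\tau=\tau_0$.

We compare with a different truncated exponential, which matches the mass, the length and the integral of the $p$-th power simultaneously. Set
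$$
Z(v)=v^{2p}\ell(v)^q,\qquad W=\frac PZ,\qquad w(t)=\frac{B(t)}{C(t)}=\frac{\xi(pt)}{\xi(t)^p}=\frac{\sigma(pt/2)}{\sigma(t/2)^p}.
$$
The function $w$ is strictly decreasing, with $w(0)=1$. H\"older's inequality gives $W\le1$, and \eqref{eq:order} gives $W=\xi(\tau)^qm_p(\tau_p)\ge w(\tau)$. So $W=w(s)$ for a unique $s=s(v)\in[0,\tau]$. We will show that $N\le R(s)P$.

For $0\le t\le5$ we have $w(t)\ge\xi(t)^{-p}>1/30>\eps$. Define $\theta$ on $[w(T),1]$ by
$$
\theta(w(t))=\frac{A(t)}{B(t)-\eps C(t)}=\frac{R(t)w(t)}{w(t)-\eps}.
$$
It is continuously differentiable, because $R$ and $w$ are even analytic functions and $w''(0)<0$. By Proposition \ref{prop:window},
\begin{equation}\label{eq:theta}
\theta'\le0,\qquad\theta\ge\theta(1)=\frac{R(0)}{1-\eps}.
\end{equation}
Let $x=\xi(\tau)=v/(I\ell)$ and $\nu=\xi^q\Phi$. Then
$$
\frac{vN'}Z=\nu(\tau),\qquad\frac{vP'}Z=pW+x^q,\qquad\frac{vZ'}Z=2p+qx.
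$$
Since $R(s)P=\theta(W)(P-\eps Z)$, it follows that $\frac vZ(R(s)P)'=H(W,x)$, where
$$
H(W,x)=\theta(W)\big(pW+x^q-\eps(2p+qx)\big)+(W-\eps)\theta'(W)\big(x^q-W(p+qx)\big).
$$
So it is enough to prove
\begin{equation}\label{eq:H}
\nu(t)\le H(w(s),\xi(t))\qquad\text{for }0\le s\le t\le T.
\end{equation}
For the standard exponential density, we have $s=\tau$ and $N=R(s)P$ identically. Hence equality holds in \eqref{eq:H} when $t=s$. We now compare the derivatives of the two sides with respect to $x=\xi(t)$.

For $x\ge\xi(s)$ we have $x^{-p}\le w(s)=W$. So \eqref{eq:theta} gives
\begin{equation}\label{eq:Hx}
\begin{aligned}
\partial_xH&=q\,\theta(W)(x^{-p}-\eps)+q(W-\eps)\theta'(W)(x^{-p}-W)\\
&\ge\frac{R(0)}{1-\eps}\,q(x^{-p}-\eps)>0.
\end{aligned}
\end{equation}
For the left side, put $b=pw(t)+x^q+\eps(2p+qx)$. By \eqref{eq:first}, $\nu/b=A_1/(B_1+\eps C_1)$. This ratio equals $R(0)/(1+\eps)$ at $t=0$, and it is non-increasing by Proposition \ref{prop:window}. Therefore
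\begin{equation}\label{eq:nux}
\frac{d\nu}{dx}\le\frac\nu b\,\frac{db}{dx}\le\frac{R(0)}{1+\eps}\Big(q(x^{-p}+\eps)+p\frac{dw}{dx}\Big)_+.
\end{equation}
By \eqref{eq:Hx} and \eqref{eq:nux}, inequality \eqref{eq:H} will follow from
\begin{equation}\label{eq:last}
-p\frac{dw}{dx}\ge\frac{2\eps}{1-\eps}\,q(1-x^{-p}),\qquad0<t\le5.
\end{equation}
With $a=t/2$, the concavity of $\cL$ gives
$$
-\frac{dw}{dx}=\frac wx\cdot\frac{p(\cL(a)-\cL(pa))}{1+\cL(a)}\ge\frac wx\cdot\frac{pq\,a\cL'(a)}{1+\cL(a)}.
$$
So \eqref{eq:last} is implied by
$$
p^2m_p(t)\,\frac{\cL'(a)}{1+\cL(a)}\ge\frac{2\eps}{1-\eps}\cdot\frac{\xi(t)^p-1}{a}.
$$
The left side decreases in $t$. The right side increases, since $\xi^p$ is convex. At $t=5$, the left side exceeds $0.59\cdot0.4\cdot0.13/1.62>0.018$, while the right side is less than $0.011$ because $\xi(5)^p<14$. This proves \eqref{eq:last} and completes the proof.
\end{proof}

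\begin{proof}[Proof of Theorem \ref{thm:main}]
For $p\ne1,\infty$, combine Theorem \ref{thm:reduction} with Proposition \ref{prop:shape}(1) and (4). Letting $p\downarrow1$ and $p\to\infty$ gives \eqref{eq:main-large} for the two remaining orders.

For the equality case at $p=1$, note that \eqref{eq:goal} and the proof of Proposition \ref{prop:bound} give, for $p>1$,
$$
\frac1{p-1}\Big(\int(f*f)^p-\frac{\Gamma(p+1)}{p^p}\int f^p\Big)\ge p\,\E\,\frac{G(X,Y)^{p-1}-G_0(X,Y)^{p-1}}{p-1}.
$$
The function $G_0\le G$ in \eqref{eq:G0} does not depend on $p$. Letting $p\downarrow1$, Fatou's lemma yields $\gamma-\Delta_1(X)\ge\E\log(G/G_0)$. So equality forces $f$ to be log-affine. Finally, $\Delta_1(E_t)$ is strictly increasing in $t$ by Remark \ref{rmk:shannon} below. This recovers the equality case found in \cite{KD26}.
\end{proof}

\begin{rmk}\label{rmk:vectors}
The increment $\Delta_p$ is additive over independent coordinates. So for $p_0<p<1$ and every $d$, a vector of $d$ independent copies of $E_{t_p}$ has a larger increment than both candidates in Conjecture \ref{conj}.

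For $d\ge2$, the cube also fails to be a maximizer for all sufficiently small $p>0$. It is enough to show this in the plane. Let $X$ be uniform on a planar convex body $K$, and put $\omega(x)=|K\cap(2x-K)|/|K|$. Then
$$
e^{q\Delta_p(X)}=4\,\E\,\omega(X)^p=4+4p\,\E\log\omega(X)+o(p).
$$
For the square, $\E\log\omega(X)=-2$. Now cut a triangle into four congruent triangles along its midlines, and let $\mu_1,\mu_2,\mu_3$ be the barycentric coordinates in each piece. In the three corner pieces, $\omega=2\mu_2\mu_3$ with a suitable labeling, so $\log\omega$ has mean $\log2-3$. In the middle piece, $\omega=1-\sum\mu_i^2$. There $\log\omega$ is concave, equals $\log\frac23$ at the center, and has mean $\log2-2$ on each side. Integrating along rays from the center, we see that its mean is at least $\frac13\log\frac23+\frac23(\log2-2)$. Altogether, $\E\log\omega(X)>-1.99$ for the triangle.
\end{rmk}

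\section{Truncated Exponential Random Variables}\label{sec:trunc}

We now prove Propositions \ref{prop:shape} and \ref{prop:window}. Some care is needed, because $R$ is almost constant near the transition. At $p=p_*$, for instance, $R(0)$ and $R(\infty)$ both equal $1.128\ldots$. Throughout this section $a=t/2$. We regard $\beta$, $\zeta$, $\vartheta$ and $\kappa$, defined below, as functions of $a$.

\subsection{A second differentiation}
For $K\in\{A,B,C\}$ we have $K(0)=K_1(0)=0$ and $K_1'=e^{pt}\big(\frac{d^2}{dt^2}-p^2\big)(e^{pt}K)$. Also
$$
e^{pt}B=\tfrac2p(2\sinh a)^p\sinh pa,\qquad e^{pt}C=(2\sinh a)^{2p}t^q.
$$
Writing $\sigma=\sigma(a)$, we find
$$
A_1'=2p\,e^{pt}t^{-q},\qquad B_1'=p\,e^{pt}(2\sinh a)^{-q}\beta,\qquad C_1'=\zeta A_1',
$$
where
\begin{equation}\label{eq:betazeta}
\beta=2\cosh qa-q\,\frac{\sigma(pa)}{\sigma(a)},\qquad\zeta=\frac{2-4q+4q\sigma\cosh a-q\sigma^2}{2\sigma^{2q}}.
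\end{equation}
Note that $\beta\ge2-q=1+p$. We arrive at the elementary function
$$
R_2(t):=\frac{A_1'(t)}{B_1'(t)}=\frac{2\sigma^q}\beta,\qquad R_2(0)=R(0).
$$

For a strictly increasing $K$ with $K(0)=0$, let $\cM_K\phi(t)=K(t)^{-1}\int_0^t\phi\,dK$ be the running average of $\phi$. Then
\begin{equation}\label{eq:averages}
\begin{gathered}
R_1=\cM_{B_1}R_2,\qquad R=\cM_BR_1,\\
\frac{B_1+cC_1}{A_1}=\cM_{A_1}\Big(\frac1{R_2}+c\zeta\Big),\qquad\frac{B+cC}A=\cM_A\cM_{A_1}\Big(\frac1{R_2}+c\zeta\Big)
\end{gathered}
\end{equation}
for every constant $c$. Integration by parts gives
\begin{equation}\label{eq:avder}
(\cM_K\phi)'(t)=\frac{K'(t)}{K(t)^2}\int_0^tK\phi'.
\end{equation}
We say that a function has \textit{pattern} $(-,+,-)$ if $(0,\infty)$ splits into three consecutive intervals, possibly empty, on which it is non-positive, non-negative and non-positive. The pattern $(+,-)$ is defined similarly. Both patterns pass from a function to its integral from $0$. By \eqref{eq:avder}, they also pass from $\phi'$ to $(\cM_K\phi)'$. Likewise, $\cM_K$ preserves monotonicity on any interval $(0,T]$.

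\begin{rmk}\label{rmk:shannon}
As $p\to1$, we have $(R_2-1)/q\to\frac12+\log\sigma$. By \eqref{eq:averages}, $\Delta_1(E_t)$ is obtained from this strictly increasing function by taking two running averages. Hence it is strictly increasing in $t$.
\end{rmk}

\subsection{The shape of $R_2$}
For $p<1$, define
$$
\vartheta(a)=\Big(\frac{R_2(2a)}{R(0)}\Big)^{1/q},\qquad\kappa=\frac{(a\vartheta)''}{a\vartheta}.
$$
Then $\vartheta(0)=1$, and
\begin{equation}\label{eq:riccati}
(a^2\vartheta')'=a^2\kappa\vartheta,\qquad(a^2\vartheta'/\vartheta)'\le a^2\kappa.
\end{equation}
In particular, $R_2'$ inherits the pattern of $\kappa$.

\begin{lem}\label{lem:kappa}
Let $0.771\le p<1$.
\begin{enumerate}
\item If $p\ge p_*$, then $\kappa$ has pattern $(+,-)$ and is positive for small $a>0$. If $p<p_*$, then $\kappa$ has pattern $(-,+,-)$ and is negative for small $a>0$.
\item If $p=0.771$, then $\kappa<0$ on $(0,\infty)$.
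\item If $p\le p_*$, then $\kappa(a)\le\min\{1/200,\,a^2/125\}$. If, in addition, $\kappa(a_1)\ge0$ for some $a_1>0$, then $\kappa\ge-1/200$ on $(0,a_1]$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $S=\beta\sinh a=\sinh((1+q)a)+\frac{1-2q}p\sinh pa$. Then $a\vartheta$ is a constant multiple of $(\sinh a)^{1+1/q}S^{-1/q}$, so
$$
\kappa=\frac{1+q}q-\frac{S''}{qS}+\frac{1+q}{q^2}\Big(\coth a-\frac{S'}S\Big)^2.
$$
Clearing denominators and converting products into sums, we get
\begin{equation}\label{eq:series}
2p^2\beta^2(\sinh a)^4\,\kappa=\sum_\lambda c_\lambda(\cosh2\lambda a-1)=\sum_{k\ge1}g_k\frac{(2a)^{2k}}{(2k)!},
\end{equation}
where $\lambda$ runs over six values, $g_k=\sum_\lambda c_\lambda\lambda^{2k}$, and
\begin{align*}
c_2&=-pq(1-2q),&c_{2-q}&=(1-2q)^2,&c_{1+q}&=-p(2-q),\\
c_1&=2+5q-18q^2+9q^3,&c_{1-q}&=-4p(1-2q),&c_q&=6-10q+5q^2.
\end{align*}
The first coefficients are $g_1=0$, $g_2=3p^2(1+p)Q_2$, $g_3=5p^2Q_3$ and $g_4=7p^2Q_4$, with
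\begin{align*}
Q_2&=p^2+7p-6,\\
Q_3&=p^5+13p^4+4p^3+p^2+p-8,\\
Q_4&=p^7+18p^6+24p^5-30p^4+48p^3+24p^2-55p+6.
\end{align*}
These polynomials increase on $[0.771,p_*]$. Their values at the endpoints, rounded to four decimals, are
\begin{equation}\label{eq:table}
\begin{array}{c|ccc}
&Q_2&Q_3&Q_4\\\hline
p=0.771&-0.0086&0.0648&-0.2587\\
p=p_*&0&0.1002&-0.1724
\end{array}
\end{equation}

We claim that the sequence $g_k/(2-q)^{2k}$, $k\ge2$, is unimodal. Let $d_k=g_{k+1}-(2-q)^2g_k$. It suffices to show that $d_{k+1}<4d_k$ for $k\ge2$. The terms with $\lambda=2$ and $\lambda=2-q$ cancel in this difference, and
\begin{align*}
\frac{4d_k-d_{k+1}}p={}&3p(1-2q)(2-q)(3+q)(1+q)^{2k}\\
&+4(1-2q)(1+q)(3-2q)(3-q)(1-q)^{2k}\\
&-3(3-q)c_1-4(4-q^2)c_q\,q^{2k}.
\end{align*}
For $0<q\le0.23$, the coefficients of $(1+q)^{2k}$ and $(1-q)^{2k}$ decrease in $q$, and exceed $7.1$ and $18.6$, respectively. Moreover $(1+q)^4(1-q)^3\ge1$. By the weighted AM--GM inequality, the two positive terms add up to at least
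$$
7\,(7.1/4)^{4/7}(18.6/3)^{3/7}>21.
$$
On the other hand, $3(3-q)c_1\le3(6+13q-48q^2)<20.7$ and $4(4-q^2)c_q\,q^{2k}\le96q^4<0.3$. This proves the claim.

The coefficients $g_k$ are negative for large $k$. So their signs, for $k\ge2$, form at most three blocks $-,+,-$. For $p\ge p_*$ the first non-zero coefficient is positive, and for $p<p_*$ it is negative. Statement (1) now follows from Descartes' rule of signs for power series \cite[Part V, Chapter 1]{PS}, by which the number of positive zeros is at most the number of sign changes of the coefficients.

Let $p\le p_*$. Then $g_3>0>g_4$, so $g_k<0$ for all $k\ge4$. We can write \eqref{eq:series} as
\begin{equation}\label{eq:kappa}
2\beta^2\sigma^4\kappa=2(1+p)Q_2+\tfrac49Q_3a^2+\tfrac2{45}Q_4a^4+\cdots,
\end{equation}
where all omitted coefficients are negative. At $p=0.771$, the right side is at most $-0.030+0.029a^2-0.011a^4<0$. This proves (2).

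Next, $\beta\ge1+p$ and $\sigma^4\ge(1+a^2/6)^4\ge\max\{1,\,3a^2/2\}$. So \eqref{eq:table} and \eqref{eq:kappa} give $\kappa\le0.0072\,a^2/\sigma^4$, which implies the upper bound in (3). Finally, the sum of the non-constant terms in \eqref{eq:kappa}, divided by $a^2$, is decreasing. If $\kappa(a_1)\ge0$, this sum is non-negative at $a_1$, and hence on $(0,a_1]$. There we get $\kappa\ge Q_2/(1+p)\ge-1/200$.
\end{proof}

By \eqref{eq:riccati} and Lemma \ref{lem:kappa}(3), for $0.771\le p\le p_*$ we have
\begin{equation}\label{eq:upper}
\frac{\vartheta'(a)}{\vartheta(a)}\le\frac a{600},\qquad\log\vartheta(a)\le\frac{a^4}{2500}.
\end{equation}

\subsection{Dependence on the order}

\begin{lem}\label{lem:order}
Fix $t>0$.
\begin{enumerate}
\item If $R_2(t)\le R(0)$ at some order $p<1$, then $R_2(t)<R(0)$ at every smaller order.
\item If $t\le5$, the same holds for $R_1$ and for $R$, among the orders in $[0.771,p_*]$.
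\end{enumerate}
\end{lem}

\begin{proof}
Let $U=\log(R(0)/R_2)=-q\log\vartheta$. From \eqref{eq:betazeta},
$$
\frac Uq=\frac{\log\cosh qa}q+\frac{\log(1+qk)}q-\log\sigma,\qquad k=\frac1{2-q}\Big(1-\frac{\tanh a-\tanh qa}{(1-q)\tanh a}\Big).
$$
The concavity of $\tanh$ shows that the last bracket lies in $(0,1)$ and increases with $q$. Hence $\partial_qk\ge k/2\ge k^2/2$. Using $(1+x)\log(1+x)-x\le x^2/2$ for $x\ge0$, we get
$$
\partial_q\frac{\log(1+qk)}q\ge\frac{\partial_qk-k^2/2}{1+qk}\ge0.
$$
Therefore
\begin{equation}\label{eq:Uq}
\partial_q\frac Uq\ge\partial_q\frac{\log\cosh qa}q=\frac1{q^2}\int_0^{qa}\frac{x\,dx}{\cosh^2x}\ge\frac{a^2}{2\cosh^2qa}.
\end{equation}
This proves (1).

By \eqref{eq:averages}, the numbers $R(0)/R_1(t)-1$ and $R(0)/R(t)-1$ are positive multiples of $\int_0^t(e^{U(s)}-1)\psi(s)\,ds$, with
$$
\psi(s)=(t/s)^qe^{-p(t-s)}\qquad\text{and}\qquad\psi(s)=(t/s)^q\,\frac{\sinh p(t-s)}{\sinh pt},
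$$
respectively. We show that the integrand strictly increases with $q$. In both cases, $\eta=\partial_q\log\psi$ satisfies $0\le\eta\le\log(5/s)+5$. Now write $a=s/2\le5/2$. The last expression in \eqref{eq:Uq} is then at least $a^2/3$, so
$$
\frac{\partial_q\big[(e^U-1)\psi\big]}{e^U\psi}\ge\frac{qa^2}3+\frac Uq+(1-e^{-U})\eta.
$$
This is positive if $U\ge0$. If $U<0$, then $|U|\le qa^4/2500$ by \eqref{eq:upper}, and $e^{|U|}-1\le2|U|$. Since $a^2(1/q+2\eta)<100$, the last two terms add up to at least $-qa^2/25$. This proves (2).
\end{proof}

\begin{lem}\label{lem:five}
If $0.771\le p\le p_*$, then $R_1(t)<R(0)$ for all $t\ge5$.
\end{lem}

\begin{proof}
By \eqref{eq:first}, the inequality $R_1(5)<R(0)$ is equivalent to
$$
p(1+p)\sum_{k\ge0}\frac{(5p)^k}{k!\,(k+p)}<\xi(5)^p\Big(1+\frac{e^{5p}-1}{e^5-1}\Big).
$$
At $p=p_*$, the left side is $1.367988\ldots\times13.10258\ldots<17.925$. (The terms with $k>20$ contribute less than $10^{-8}$.) The right side is $13.6303\ldots\times1.31520\ldots>17.926$. So $R_1(5)<R(0)$ at $p_*$.

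At this order, $R_2$ therefore takes a value below $R_2(0)$ in $(0,5)$. As $R_2'$ has pattern $(+,-)$, we get $R_2<R(0)$ on $[5,\infty)$. Lemma \ref{lem:order} extends both inequalities to all $p\in[0.771,p_*]$. The statement follows, since $R_1$ is a running average of $R_2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shape}]
If $p>1$, then $q<0$. So $\sigma^q$ is strictly decreasing and $\beta$ is increasing. Thus $R_2$ is strictly decreasing, and (1) follows from \eqref{eq:avder}.

Let $p<1$. As $t\to\infty$, we have $R_2(t)\to0$ and $B_1(t)\to\infty$. Hence $R_1(t)\to0$, and $R'(t)<0$ for all large $t$ by \eqref{eq:Rprime}. In particular, $t=\infty$ is not a maximum point. If $p\ge p_*$, Lemma \ref{lem:kappa}(1) shows that $R'$ has pattern $(+,-)$ and is positive for small $t>0$. Since $R$ is analytic, this proves (2). Lemmas \ref{lem:kappa}(2) and \ref{lem:order}(1) give $R_2<R(0)$ on $(0,\infty)$ for $p\le0.771$. This proves (3).

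For (4), it remains to consider $p\in[0.771,p_*]$. Here $R'$ has pattern $(-,+,-)$, so $R$ has at most one maximum point $t>0$. At such a point $R_1(t)=R^*\ge R(0)$, so $t<5$ by Lemma \ref{lem:five}. Let
$$
\mathcal P=\{p\in[0.771,p_*]:R(t)\ge R(0)\text{ for some }t\in(0,5]\},\qquad p_0=\inf\mathcal P.
$$
By (2) and continuity in $p$, we have $p_0<p_*$. From \eqref{eq:R},
$$
\log\frac{R(t)}{R(0)}=\frac{pq\,(p^2+7p-6)}{24(p+2)(p+3)}\,t^2+O(t^4),
$$
locally uniformly in $p$. So there is $\delta>0$ such that $R<R(0)$ on $(0,\delta)$ for all $p$ near $p_0$. By compactness, $p_0\in\mathcal P$, and then $p_0>0.771$ by (3). For $p<p_0$, the only maximum point is $0$. For $p>p_0$, Lemma \ref{lem:order}(2) gives $R^*>R(0)$. At $p_0$ we have $R^*=R(0)$ by continuity, and this value is also attained at a positive $t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:window}]
Lemma \ref{lem:five} gives $T\le5$. Since $R_1(T)=R^*\ge R(T)$, we have $R'(T)\ge0$. As $R_1$ exceeds $R(0)$ somewhere in $(0,5)$, so does $R_2$. Hence $t_1=\inf\{t:R_2'(t)>0\}$ lies in $(0,5)$. Put $a_1=t_1/2$. Then $\vartheta'\le0$ on $(0,a_1]$ and $\vartheta'(a_1)=0$, so $\kappa(a_1)\ge0$ by \eqref{eq:riccati}.

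On $(0,a_1]$ we have $\vartheta\le1$, and $\kappa\ge-1/200$ by Lemma \ref{lem:kappa}(3). By \eqref{eq:riccati}, $\vartheta'\ge-a/600$ and $\vartheta\ge0.99$ there. Since $R(0)>1.12$, we obtain
\begin{equation}\label{eq:dip}
0\le\frac d{da}\frac1{R_2}=\frac{-q\vartheta'}{R(0)\vartheta^{1+q}}\le\frac{qa}{600},\qquad0<a\le a_1.
\end{equation}
Wherever $R_2'>0$, the pattern $(-,+,-)$ gives $R_2\ge R_2(t_1)>1$. So \eqref{eq:upper} yields
\begin{equation}\label{eq:rise}
\frac d{da}\frac1{R_2}=-\frac q{R_2}\,\frac{\vartheta'}\vartheta\ge-\frac{qa}{600},\qquad a>0.
\end{equation}
Next, differentiating \eqref{eq:betazeta} gives
\begin{align*}
2\zeta'&=q\sigma^{-2q}\Big[4a\sigma^2+\cL\big((4-8q)(\sigma\cosh a-1)-2p\sigma^2\big)\Big]\\
&\ge q\sigma^{2p}(4a-2\cL)\ge\tfrac{10}3qa.
\end{align*}
Thus $\eps\zeta'\ge qa/600$. By \eqref{eq:rise}, the function $1/R_2+\eps\zeta$ is non-decreasing. By \eqref{eq:averages}, so is $(B_1+\eps C_1)/A_1$.

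For the other assertion, write $1/R_2=\phi_1-\phi_2$, where $\phi_1(t)=1/R_2(\min\{t,t_1\})$. Let $\cM=\cM_A\cM_{A_1}$. Then
$$
\frac1R=\cM\phi_1-\cM\phi_2,\qquad\frac{B-\eps C}A=\cM(\phi_1-\eps\zeta)-\cM\phi_2.
$$
By \eqref{eq:dip}, $\phi_1-\eps\zeta$ is non-increasing, and hence so is $\cM(\phi_1-\eps\zeta)$. The derivative $\phi_2'$ has pattern $(+,-)$, and hence so does $(\cM\phi_2)'$. By \eqref{eq:avder}, $(\cM\phi_1)'(T)>0$. Together with $R'(T)\ge0$, this gives $(\cM\phi_2)'(T)>0$. Therefore $\cM\phi_2$ is non-decreasing on $(0,T]$, and $(B-\eps C)/A$ is non-increasing there.
\end{proof}

\end{document}
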